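# Lower Bounds and Counterexamples in the Law of the Iterated Logarithm for Quasi-Left-Continuous Martingales with Equivalent Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a real, quasi-left-continuous, locally square integrable martingale with $\langle M\rangle_\infty=\infty$. Suppose that eventually $|[M]-\langle M\rangle|\le\delta(\langle M\rangle)\langle M\rangle$, where $\delta$ decreases to $0$ and $\delta(t^2)\ge\delta(t)/2$. With no further condition on the jumps, we give a lower bound for the fluctuations of $M$, and we show that it is optimal up to an absolute factor in $\delta$. The law of the iterated logarithm holds if $\delta=o(1/\log\log t)$, and the Kolmogorov–Erdős test holds if $\delta=O((\log\log t)^{-2})$. Both rates are sharp, even under Lindeberg's condition. If no rate is imposed, the hypotheses of the law of the logarithm of Chaabane and Kebaier allow $M_t=o(g(t)\sqrt t)$ with $\langle M\rangle_t=t$, for any prescribed $g\to\infty$.

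## 1 Introduction

### 1.1 Motivation

The almost sure central limit theorem of Brosamler [1] and Schatte [13] was extended to quasi-left-continuous vector martingales by Chaabane and Kebaier [2]. Their quadratic strong law [2, Théorème 3.2] places no bound on the jumps. It asks instead that both brackets, normalized by deterministic matrices $V_t$, converge almost surely to the same limit. Under this assumption and two hypotheses on the limit law, they also obtain a law of the logarithm:
$$\text{(LL)}\qquad \|V_t^{-1}M_t\|=o\Bigl(\sqrt{\log\det V_t^2}\Bigr)\quad\text{a.s.}$$
For Brownian motion the true order is $\sqrt{2\log\log\det V_t^2}$. We ask how far (LL) can be improved, and in particular whether equivalence of the two brackets forces an exact law of the iterated logarithm (LIL).

The upper half of the LIL does hold. It follows by standard arguments from an inequality of Delyon [4], and we claim no novelty for it. Our subject is the lower half.

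The usual lower bounds for martingales rest on a control of the jumps. Stout [16] and de la Peña, Klass and Lai [3] assume a predictable bound of Kolmogorov's type, and Fisher [9] obtains a lower bound when this condition is relaxed. Wang [17] and Shiozawa and Wang [15] dominate the Lévy kernel. For the integral test, Einmahl and Mason [7] and Sasai, Miyabe and Takemura [12] assume predictable bounds of order $\sqrt s\,(\log\log s)^{-3/2}$, where $s$ is the bracket. The connection between the LIL and the strong law for squares of independent variables is due to Egorov [5]. He also considered martingales in [6], whose full text we were unable to consult.

We prove a lower bound that involves only the speed at which the brackets agree, and we construct martingales showing that it is optimal. To our knowledge, the bound, the examples and the resulting critical rates are new.

### 1.2 Estimation of a drift and a variance

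Suppose that we observe $S_t=mt+\sigma M_t$, where $\sigma>0$ and $M$ is a martingale with $\langle M\rangle_t=t$. Put $\hat m_t=S_t/t$ and $\hat\sigma_t^2=[S]_t/t$. For a Lévy process, the almost sure error of $\hat m_t$ has order $\sqrt{\log\log t/t}$.

This can fail for general $M$, even when $\hat\sigma_t^2$ is strongly consistent and Lindeberg's condition holds. For each $0<\alpha<1$ there is such a model with
$$\hat\sigma_t^2-\sigma^2=O\bigl((\log\log t)^{-\alpha}\bigr),\qquad \sqrt t\,(\hat m_t-m)=O\bigl((\log\log t)^{\alpha/2}\bigr)\quad\text{a.s.}$$
In no model satisfying the first relation can the second $O$ be replaced by $o$.

Section 2 fixes notation and recalls the upper bounds. The results are stated in Section 3 and proved in Section 4. Section 5 returns to the estimation problem, and Section 6 proves the preliminary lemmas.

## 2 Preliminaries

Filtrations satisfy the usual conditions, and we follow [10] for stochastic calculus. A *martingale* will always mean a quasi-left-continuous, locally square integrable local martingale vanishing at $0$. Thus $\langle M\rangle$ is continuous. For real $M$ put
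$$D=[M]-\langle M\rangle,\qquad W=\tfrac13\bigl([M]+2\langle M\rangle\bigr).$$
The process $D$ is a local martingale of finite variation, with $\Delta D=(\Delta M)^2$. We write $\mathcal E$ for the stochastic exponential, and $c$ for a positive constant that may change from line to line.

Let $\ell(t)=\log\log(t\vee e^e)$ and $h(t)=\sqrt{2t\ell(t)}$. Let $\Phi$ be the set of nondecreasing functions $\varphi:\mathbb R_+\to[1,\infty)$ tending to infinity, and put
$$I(\varphi)=\int_1^\infty\varphi(t)e^{-\varphi(t)^2/2}\,\frac{dt}{t}.$$
With $b_k=\exp(2^k)$, monotonicity gives
$$I(\varphi)<\infty\iff\sum_k2^k\varphi(b_k)e^{-\varphi(b_k)^2/2}<\infty.\tag{2.1}$$

We say that $M$ obeys the *Kolmogorov–Erdős test* on an event if, for each $\varphi\in\Phi$, almost surely on that event:

- $|M_t|<\varphi(\langle M\rangle_t)\sqrt{\langle M\rangle_t}$ for all large $t$, when $I(\varphi)<\infty$;
- $M_t\ge\varphi(\langle M\rangle_t)\sqrt{\langle M\rangle_t}$ for arbitrarily large $t$, when $I(\varphi)=\infty$.

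The first lemma is the continuous-time form of Delyon's inequality [4]. The second follows from it by the method of Robbins and Siegmund [11].

**Lemma 2.1.** *Let $q(u)=\log(1+u+u^2/3)-u+u^2/6$. Then $q\ge0$, and $q(u)\ge u^4/84$ for $|u|\le1$. For every real martingale $M$ and every $\lambda\in\mathbb R$, the process*
$$\exp\Bigl(\lambda M_t-\tfrac{\lambda^2}{2}W_t+\sum_{s\le t}q(\lambda\Delta M_s)\Bigr)$$
*is a supermartingale. In particular,*
$$\mathbb P\Bigl(\sup_t\bigl(\lambda M_t-\tfrac{\lambda^2}2W_t\bigr)\ge a\Bigr)\le e^{-a}.\tag{2.2}$$

**Lemma 2.2.** *Let $\varphi\in\Phi$ with $I(\varphi)<\infty$. Almost surely on $\{W_\infty=\infty\}$, we have $|M_t|<\varphi(W_t)\sqrt{W_t}$ for all large $t$. In particular, $\limsup|M_t|/h(W_t)\le1$ on that event.*

## 3 Statement of the main results

A *rate* is a nonincreasing function $\delta:\mathbb R_+\to(0,1]$ that tends to $0$ and satisfies $\delta(t^2)\ge\delta(t)/2$ for large $t$. Every rate satisfies $\delta(t)\ge c/\log t$ for large $t$. For a real martingale $M$, define
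$$\Gamma_\delta=\bigl\{\langle M\rangle_\infty=\infty,\ \ |D_t|\le\delta(\langle M\rangle_t)\langle M\rangle_t\text{ for all large }t\bigr\}.$$
For $\varphi\in\Phi$ and $a>0$, put
$$\varphi_{a\delta}=\frac{\varphi}{\sqrt{1+a\delta\varphi^2}}=(\varphi^{-2}+a\delta)^{-1/2}.$$

### 3.1 A lower bound

**Theorem 3.1.** *Let $M$ be a real martingale, $\delta$ a rate, and $\varphi\in\Phi$ with $I(\varphi)=\infty$. Almost surely on $\Gamma_\delta$,*
$$M_t\ge\varphi_{900\delta}(\langle M\rangle_t)\sqrt{\langle M\rangle_t}\quad\text{for arbitrarily large }t.$$

### 3.2 Optimality of the lower bound

Let $\mathcal N(\delta)$ be the class of real martingales such that $\langle M\rangle_t=t$, $\mathbb P(\Gamma_\delta)=1$, and the compensator $\nu^M$ of the jump measure satisfies Lindeberg's condition:
$$\frac1t\int_0^t\!\!\int x^2\mathbf 1_{\{|x|>\varepsilon\sqrt t\}}\,\nu^M(ds,dx)\to0\quad\text{a.s., for every }\varepsilon>0.$$
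With $V_t=\sqrt{1+t}$, these martingales satisfy all the hypotheses of Théorèmes 3.1 and 3.2 of [2], by the remarks that follow those theorems.

**Theorem 3.2.**

(a) *For every rate $\delta$, there is $M\in\mathcal N(\delta)$ such that $M_t=O\bigl(\sqrt{t/\delta(t)}\bigr)$ a.s.*

(b) *For every $\kappa\in(0,1]$, there is $M\in\mathcal N(\kappa/\ell)$ such that $\limsup|M_t|/h(t)<1$ a.s.*

**Remark.** Given $g\to\infty$, there is a rate with $1/\delta\le g$ eventually. Indeed, take $1/\delta$ constant on each $[b_k,b_{k+1})$, increasing slowly enough and at most doubling from one interval to the next. Part (a) then gives $M_t=o(g(t)\sqrt t)$. Thus the hypotheses of (LL) imply no lower rate of growth for $M_t/\sqrt t$.

The next theorem matches Theorem 3.1 at the precision of the integral test.

**Theorem 3.3.** *There is an absolute constant $c_*>0$ with the following property. For every rate $\delta$, there is a real martingale $M$ with $\langle M\rangle_t=t$ and $\mathbb P(\Gamma_\delta)=1$ such that, for every $\varphi\in\Phi$ with $I(\varphi)<\infty$, almost surely*
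$$|M_t|<\varphi_{c_*\delta}(t)\sqrt t\quad\text{for all large }t.$$
*If $\delta\ell\to0$, then moreover $M\in\mathcal N(\delta)$.*

We do not determine the best values of the constants $900$ and $c_*$.

### 3.3 Critical rates (scalar normalization)

**Corollary 3.4.** *Let $\delta$ be a rate. For a real martingale $M$, put $\Lambda=\limsup M_t/h(\langle M\rangle_t)$.*

(i) *If $\kappa=\limsup\delta\ell<\infty$, then every $M$ satisfies $(1+1800\kappa)^{-1/2}\le\Lambda\le1$ a.s. on $\Gamma_\delta$. If $\delta\ell\to\infty$, some $M\in\mathcal N(\delta)$ satisfies $M_t/h(t)\to0$ a.s.*

(ii) *If $\delta\ell\to0$, then every $M$ satisfies $\Lambda=1$ a.s. on $\Gamma_\delta$. If $\liminf\delta\ell>0$, some $M\in\mathcal N(\delta)$ satisfies $\Lambda<1$ a.s.*

(iii) *If $\delta\ell^2$ is bounded, then every $M$ obeys the Kolmogorov–Erdős test on $\Gamma_\delta$. If $\delta\ell^2\to\infty$, there are $M\in\mathcal N(\delta)$ and $\psi\in\Phi$ with $I(\psi)=\infty$ such that a.s. $|M_t|<\psi(t)\sqrt t$ for all large $t$.*

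### 3.4 The law of the logarithm (matrix normalization)

Let $M$ be a $d$-dimensional martingale and $(V_t)$ a deterministic $\mathscr C^1$ family of invertible matrices. As in condition $(\mathcal C)$ of [2], assume that
$$a_t^{-1}V_t^{-1}V_t'\to U,\qquad U+U^*\text{ positive definite},$$
where $a$ is positive and continuous, and $A_t=\int_0^ta_s\,ds\to\infty$. Then $\log A_t\sim\log\log\det V_t^2$. The bracket hypotheses of [2] are
$$(\mathcal H1)\ \ V_t^{-1}\langle M\rangle_t(V_t^*)^{-1}\to C\ \text{ a.s.},\qquad(\mathcal H2)\ \ V_t^{-1}[M]_t(V_t^*)^{-1}\to C\ \text{ a.s.},$$
where $C$ may be random. Put $Z_t=V_t^{-1}M_t$.

**Theorem 3.5.** *Under these assumptions,*
$$\limsup_{t\to\infty}\frac{\|Z_t\|^2}{2\log A_t}\le\lambda_{\max}(C)\quad\text{a.s.}$$
*Suppose in addition that, almost surely, $C$ is positive definite and*
$$\bigl\|V_t^{-1}([M]_t-\langle M\rangle_t)(V_t^*)^{-1}\bigr\|=o(1/\log A_t).\tag{3.1}$$
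*Then*
$$\limsup_{t\to\infty}\frac{Z_t^*C^{-1}Z_t}{2\log A_t}=1\quad\text{a.s.}$$

By Theorem 3.2(b), the $o$ in (3.1) cannot be replaced by $O$, even for $d=1$.

## 4 Proofs of the main results

### 4.1 Proof of Theorem 3.1

#### 4.1.1 A reverse exponential inequality

Lemma 2.1 provides a local martingale lying above a Gaussian exponential. We need one lying below, and we obtain it by integrating against $D$.

**Lemma 4.1.** *Let $N$ be a real martingale and $D=[N]-\langle N\rangle$. Let $0<K\le1/18$ and $\theta=(1-9K)/2$. Let $\tau_0\le\tau$ be stopping times such that $|D|\le K$ on $[\tau_0,\tau)$.*

*There is a local martingale $L$, equal to $1$ up to $\tau_0$ and stopped at $\tau$, such that*
$$0<L_t\le2\exp\bigl(N_t-N_{\tau_0}-\theta(\langle N\rangle_t-\langle N\rangle_{\tau_0})\bigr)$$
*for every finite $t\in[\tau_0,\tau]$ with $|D|\le K$ on $[\tau_0,t]$. Moreover $L_\tau\le\frac32L_{\tau-}$ on $\{\tau_0<\tau<\infty\}$.*

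*Proof.* Put $G(v)=-3v/2+v^2/(2K)$ and $H=G'(D_-)$, and define
$$Y=\int\mathbf 1_{(\tau_0,\tau]}\,(dN+H\,dD),\qquad L=\mathcal E(Y).$$
On $(\tau_0,\tau]$ we have $-5/2\le H\le-1/2$. A jump $y$ of $N$ produces the jump $z=y+Hy^2$ of $Y$, and $z\le y-y^2/2\le1/2$ whatever the size of $y$.

If $|D|\le K$ after the jump, then $y^2\le2K\le1/9$, so $z\ge-1/3-5/18>-1$. This proves the positivity and the last assertion. Note that $L_\tau$ itself may be negative.

For such a jump, $z^2\ge y^2-5|y|^3$ and $z^3\le|y|^3$. Hence
$$\log(1+z)-z\le-\frac{z^2}2+\frac{z^3}3\le-\frac{y^2}2+3|y|^3\le-\theta y^2+\frac{y^4}{2K}.$$
By Itô's formula, $\int H\,dD$ equals the increment of $G(D)$ minus $\sum y^4/(2K)$. Since $\theta\le1/2$, the formula for $\mathcal E(Y)$ shows that $\log L_t$ is at most the increment over $[\tau_0,t]$ of
$$N-\theta[N]+G(D)=N-\theta\langle N\rangle+\bigl(G(D)-\theta D\bigr).$$
The increment of the last term is at most $6K\le1/3<\log2$. ∎

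#### 4.1.2 A crossing estimate

Fix a large $k$ and put
$$b=b_k,\qquad\varepsilon=\delta(b),\qquad p=\varphi(b^2),\qquad x=(p^{-2}+450\varepsilon)^{-1/2}.$$
Then $x\to\infty$ with $k$, and
$$\varphi_{900\delta}(s)\le x\qquad(b\le s\le b^2).\tag{4.1}$$
By (2.1), $\sum_k2^kpe^{-p^2/2}=\infty$. The indices with $p>k$ contribute a finite amount, so we keep only those with $p\le k$.

Put $K=25\varepsilon x^2\le1/18$, $\theta=(1-9K)/2\ge1/4$ and $\bar x=x/\sqrt{2\theta}$. Since $\bar x^{-2}=x^{-2}-225\varepsilon$, we have $x\le\bar x\le p$.

Let $T(s)=\inf\{t:\langle M\rangle_t\ge s\}$ and $\tau_0=T(b)$. Define
$$\tau=\inf\bigl\{t\ge\tau_0:\ M_t>x\sqrt{\langle M\rangle_t}\ \text{ or }\ |D_t|>\varepsilon\langle M\rangle_t\bigr\},$$
$$B_k=\{\tau_0<\tau,\ |M_{\tau_0}|\le b^{0.7}\},\qquad F_k=B_k\cap\{T(b^2)<\tau\}.$$
We claim that
$$\mathbb P(F_k^c\mid\mathcal F_{\tau_0})\ge c\min\bigl(1,\,2^kpe^{-p^2/2}\bigr).\tag{4.2}$$
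This is trivial outside $B_k\in\mathcal F_{\tau_0}$, so we work on $B_k$.

Let $n=\lceil2^k\bar x/5\rceil$. For $0\le j<n$ put
$$\lambda_j=b^{-0.7}e^{-j/\bar x}\in[b^{-0.9},b^{-0.7}],\qquad s_j=25x^2/\lambda_j^2\in[b,b^2].$$
As $\lambda_j^2\varepsilon s_j=K$, Lemma 4.1 applies to $\lambda_jM$ between $\tau_0$ and $\tau\wedge T(s_j)$. Call the resulting process $L^j$.

On $B_k$ we have $-\lambda_jM_{\tau_0}+\theta\lambda_j^2b\le2$. Let $\tau_0\le t<\tau$. If $t\ge T(s_j)$, then
$$L_t^j\le15\exp(5x^2-25\theta x^2)\le15e^{-x^2}.\tag{4.3}$$
Otherwise,
$$L_t^j\le15\exp(\bar xw_j-w_j^2/2),\qquad w_j=\lambda_j\sqrt{2\theta\langle M\rangle_t}.$$

The $w_j$ form a geometric sequence of ratio $e^{-1/\bar x}$. We sum the last exponentials in three groups.

- The values $w_j\ge\bar x/2$ are at least $1/2$ apart. They contribute at most $ce^{\bar x^2/2}$.
- At most $1+2\bar x\log\bar x$ values lie in $(1/\bar x,\bar x/2)$. Each contributes at most $e^{3\bar x^2/8}$.
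- Each value $w_j\le1/\bar x$ contributes at most $e$.

At time $\tau$, each $L^j$ is multiplied by at most $3/2$. Therefore $\sum_jL^j\le c(e^{\bar x^2/2}+n)$ at all times on $B_k$.

The local martingale $\mathbf 1_{B_k}(\sum_jL^j-n)$ is thus bounded above. It is a convergent submartingale, and by Fatou's lemma its limit has nonnegative conditional mean given $\mathcal F_{\tau_0}$. On $F_k$, (4.3) gives $\sum_jL^j_\infty\le n/2$. Hence, on $B_k$,
$$n\le\frac n2+c\bigl(e^{\bar x^2/2}+n\bigr)\,\mathbb P(F_k^c\mid\mathcal F_{\tau_0}).$$
Since $1\le\bar x\le p$, we have $ne^{-\bar x^2/2}\ge2^kpe^{-p^2/2}/5$. This proves (4.2).

#### 4.1.3 End of the proof

We have $F_k\in\mathcal F_{T(b_{k+1})}$. By (4.2) and Lévy's conditional Borel–Cantelli lemma, almost surely $F_k^c$ occurs for infinitely many of the retained $k$.

Chebyshev's inequality gives $\mathbb P(\tau_0<\infty,\ |M_{\tau_0}|>b^{0.7})\le b^{-0.4}$, which is summable. So, almost surely on $\Gamma_\delta$, we have $\tau\le T(b^2)$ for infinitely many $k$.

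On $\Gamma_\delta$ and for large $k$, the inequality $|D_t|\le\varepsilon\langle M\rangle_t$ holds for all $t\ge\tau_0$. By right continuity, $M_\tau\ge x\sqrt{\langle M\rangle_\tau}$. We conclude by (4.1). ∎

### 4.2 A construction common to the examples

The examples are built from solutions of structure equations $d[X]_t=dt+y_t\,dX_t$, in the sense of Émery [8]. Here $y_t$ is the size of the next jump, and it is also the integrand in $[X]_t-t=\int y\,dX$. Keeping this integral small forces $y$ to be small on typical paths. We arrange for $y$ to become large on the rare paths where $X$ travels far, and large jumps limit the speed of $X$.

**Steps.** A *step* with parameter $y$, where $|y|\ge1$, begun at time $T$, is defined by
$$X_{T+s}=X_T+y\mathbf 1_{\{s\ge y^2E\}}-s/y,\qquad0\le s\le y^2(E\wedge1).$$
Here $E$ is a new independent standard exponential variable, and $y$ depends on the past. Write $\xi$ for the total increment of $X$ over the step. The following facts are immediate.

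- **(S1)** During the step, $|X-X_T|\le|y|$. In particular $|\xi|\le|y|$.
- **(S2)** During the step, $d[X]_t-dt=y\,dX_t$.
- **(S3)** The duration of the step plus the increment of $[X]$ is at least $y^2$.

We start from $X_0=0$ and concatenate steps. A step may be followed by a *pause*, of length determined by the past, during which $X$ is constant. Each step lasts at least $E\wedge1$, so the steps do not accumulate.

In the natural filtration, jumps of size $y$ occur with intensity $y^{-2}$ during a step. So $X$ is a martingale with $\langle X\rangle_t=t-P_t$, where $P_t$ is the time spent in pauses before $t$.

**Blocks.** Let $\delta_k=\delta(4^k)$. Choose $\gamma\in(0,1]$ and a nondecreasing sequence with $1\le x_k\le\delta_k^{-1/2}$. Put
$$r_k=\delta_k4^k/100,\qquad\beta_k=\gamma x_k2^{-k}.$$
Then $\beta_k^2r_k\le1/100$ and $\beta_kr_k\to\infty$. Fix $k_0$ such that $\beta_kr_k\ge1$ for $k\ge k_0$.

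Steps begun before time $4^{k_0}$ have $y=1$. For $k\ge k_0$, *block $k$* consists of the steps begun in $[4^k,4^{k+1})$, with their pauses. It occupies a time interval $[t_k,t_{k+1}]$.

In block $k$, pauses will last at most $r_k/2$, and parameters will have the form
$$y=\tilde y+\eta,\qquad|\tilde y|\le2\beta_kr_k,\qquad\eta=\operatorname{sgn}\tilde y\quad(\operatorname{sgn}0=1).$$
Consequently,
$$|y|\ge1,\qquad\beta_k|y|\le\tfrac12,\qquad y^2\le r_k/2,\qquad4^k\le t_k\sim4^k.$$

For large $k$ we have $\delta_j\le2\delta_k$ when $k/2\le j\le k$, so $\sum_{j\le k}r_j\le3r_k$. Also $r_k\le\delta(t)t/50$ on $[t_k,t_{k+1}]$. Hence, for $t$ beyond a deterministic threshold,
$$y^2\le\delta(t)t/2\quad\text{for every step begun before }t.\tag{4.4}$$
In particular, $X$ satisfies Lindeberg's condition.

**Lemma 4.2.** *Suppose that, throughout each block $k$, the increment of $[X]_t-t-\int\eta\,dX$ since $t_k$ stays in $[-2r_k,2r_k]$. Then almost surely, for large $t$,*
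$$|[X]_t-t|\le\delta(t)t/2,\qquad\sum_{\text{steps ended by }t}y^2\le3t,\qquad|X_t|\le(1+o(1))h(t).$$

*Proof.* The martingale $\int\eta\,dX$ has predictable bracket at most $t$, so it is $o(t^{2/3})$ a.s. In block $k$ we get $|[X]_t-t|\le6r_k+o(t^{2/3})$, which gives the first bound. The second follows from (S3), and the third from Lemma 2.2. ∎

Within a block we write $r,\beta$ for $r_k,\beta_k$. We shall use the inequality $\log(1+u)\ge u-u^2$, valid for $|u|\le1/2$.

### 4.3 Proof of Theorem 3.2

Take $x_k=\delta_k^{-1/2}$, use no pauses, and put $M=X$.

#### 4.3.1 The choice of the jumps

In each block we keep two accounts $z^+,z^-\in(-r,r)$, both starting at $0$. Their margins are $\rho^\pm=r-|z^\pm|$. An account is *central* if $|z^\pm|\le r/2$.

Before each step, choose stakes $y^\pm$ with $|y^\pm|=\beta\rho^\pm$ and the following signs.

- A non-central account uses $y^\pm=\mp\operatorname{sgn}(z^\pm)\,\beta\rho^\pm$.
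- If exactly one account is central, its stake takes the sign of the other stake.
- If both are central, both stakes are positive.

Run the step with $\tilde y=y^++y^-$, and then replace $z^\pm$ by $z^\pm+y^\pm\xi$.

By (S1), $|y^\pm(X-X_T)|\le\rho^\pm/2$ during the step. So the accounts remain in $(-r,r)$, even when evaluated at intermediate times. By (S2), their sum is the increment considered in Lemma 4.2. That lemma and (4.4) give $M\in\mathcal N(\delta)$.

#### 4.3.2 A pathwise bound on the speed

Call a step *large* if $|y|\ge\beta r/2$. If some account is central, the two stakes have the same sign, so the step is large.

A non-central account does not change sign during a step, and its margin is multiplied by exactly $1\pm\beta\xi$. The margin of a central account is multiplied by at least $1-\beta|\xi|$. In both cases, the increment of $\log\rho^\pm$ is at least
$$\pm\beta\xi-\beta^2y^2-2\beta|y|\mathbf 1_{\text{large}}.$$
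The margins start at $r$ and never exceed $r$. Summing over any initial sequence of steps of a block, for both signs, gives
$$\Bigl|\sum\xi\Bigr|\le\beta\sum y^2+2\sum_{\text{large}}|y|\le\Bigl(\beta+\frac4{\beta r}\Bigr)\sum y^2.\tag{4.5}$$

Here $1/(\beta_kr_k)=100x_k2^{-k}/\gamma$. By Lemma 4.2 and (S1), the oscillation of $M$ in block $k$ is $O(x_k2^k)$. Summing over blocks gives $M_t=O(\sqrt{t/\delta(t)})$. This proves (a).

#### 4.3.3 The critical rate

Now let $\delta=\kappa/\ell$. Let $\Sigma_t$ be the sum of $y^4$ over the steps ended by time $t$. We first show that, for small enough $\gamma$, there is $c_1>0$ such that almost surely, for every large time $t$ at which a step ends,
$$|M_t|\ge h(t)/2\ \Longrightarrow\ \Sigma_t\ge c_1t^2/\ell(t).\tag{4.6}$$

Suppose that the step belongs to block $k$. Lemma 4.2 gives $|M_{t_{k-2}}|\le(1/4+o(1))h(t)$, so $|M_t-M_{t_{k-2}}|\ge h(t)/5$.

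Apply the first inequality of (4.5) in blocks $k-2$, $k-1$ and $k$. The terms $\beta\sum y^2$ total at most $c\gamma\kappa^{-1/2}h(t)$, with $c$ absolute. Fix $\gamma$ so that this is at most $h(t)/10$. The large steps of these blocks, up to time $t$, then satisfy $\sum|y|\ge h(t)/20$. Each of them has $|y|\ge c\sqrt{t/\ell(t)}$, with $c$ depending on $\kappa$ and $\gamma$. This proves (4.6).

Next, consider a step and a number $\lambda$ with $|\lambda y|\le1$. Let $\zeta$ be the factor by which $\exp(\lambda M-\lambda^2W/2)$ is multiplied during the step. The increment of $W$ is at most $y^2$, so $\zeta\ge e^{-3/2}$. Conditionally on the past, Lemma 2.1 gives
$$1\ge\mathbb E\bigl[\zeta\exp\bigl(q(\lambda y)\mathbf 1_{\{E\le1\}}\bigr)\bigr]\ge\mathbb E\zeta+c_0\lambda^4y^4,\qquad c_0=\frac{e^{-3/2}(1-e^{-1})}{84}.$$
Thus $\exp(\lambda M-\lambda^2W/2+c_0\lambda^4\Sigma)$, sampled at the ends of steps, is a supermartingale as long as $|\lambda y|\le1$.

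Let $s_n=\exp(n/\log n)$ and $\lambda_n=\sqrt{2\ell(s_n)/s_n}$. Then $s_n/s_{n-1}\to1$ and $\ell(s_n)\sim\log n$. By (4.4), for large $n$, we have $\lambda_n|y|\le1$ for all steps begun before $s_n$.

Apply the maximal inequality with $\lambda=\pm\lambda_n$, and then the Borel–Cantelli lemma. Almost surely, for large $n$ and every end of step $t\in[s_{n-1},s_n]$,
$$\lambda_n|M_t|-\lambda_n^2W_t/2+c_0\lambda_n^4\Sigma_t\le\log n+2\log\log n.$$
If $|M_t|\ge h(t)/2$, divide by $2\ell(s_n)$ and use (4.6) and $W_t\sim t$. This gives $|M_t|/h(t)\le1-2c_0c_1+o(1)$. Movements within a step are $o(h(t))$, so
$$\limsup|M_t|/h(t)\le\max\bigl(\tfrac12,\,1-2c_0c_1\bigr)<1.\qquad∎$$

### 4.4 Proof of Theorem 3.3

Take $x_k^2=\min(\ell(4^k),1/\delta_k)$ and $\gamma=1/300$. All constants in this subsection are absolute.

#### 4.4.1 The choice of the jumps and pauses

In each block we keep two reserves $\rho^\pm\in(0,r]$, both starting at $r$. Run each step with $\tilde y=\beta(\rho^+-\rho^-)$. After the step, compute the excesses
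$$\pi^\pm=\bigl(\rho^\pm(1\pm\beta\xi)-r\bigr)\vee0.$$
Replace $\rho^\pm$ by $\rho^\pm(1\pm\beta\xi)-\pi^\pm$, and pause for the time $\pi=\pi^++\pi^-$. At most one excess is positive, so $\pi\le r/2$.

By (S2), the increment considered in Lemma 4.2 equals $\rho^++\rho^--2r$ at the end of each pause. It stays in $[-2r,r]$ at intermediate times. So the lemma applies.

We restore the missing predictable variance by the classical device of large jumps that occur only finitely often. Let $\Pi',\Pi''$ be Poisson processes of intensity $\frac12(1+s)^{-2}$, independent of each other and of $X$. Put
$$J_t=\int_0^t(1+s)\mathbf 1_{\text{pause}}(s)\,d(\Pi'_s-\Pi''_s),\qquad M=X+J,$$
with the pause intervals taken open on the left and closed on the right.

Then $\langle J\rangle=P$ and $[X,J]=0$, so $\langle M\rangle_t=t$. The total intensity is finite, so $J$ and $[J]$ are eventually constant. Hence $M=X+O(1)$ and $\mathbb P(\Gamma_\delta)=1$.

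#### 4.4.2 Large displacements force long pauses

In one step, the increment of $\log\rho^\pm$ is
$$\log(1\pm\beta\xi)-\log(1+\pi^\pm/r).\tag{4.7}$$
As before, summing over an initial sequence of steps of a block gives
$$\Bigl|\sum\xi\Bigr|\le\beta\sum y^2+\frac1{\beta r}\sum\pi.\tag{4.8}$$

For large $k$, the oscillation of $X$ in block $k$ is at most $cx_k2^k$. When $x_k^2=1/\delta_k$, this follows from (4.8), Lemma 4.2 and $\sum\pi\le t_{k+1}$. When $x_k^2=\ell(4^k)$, it follows from the last bound of Lemma 4.2. Summing over blocks, we find a constant $c_2$ such that almost surely, for large $k$,
$$\sup_{t\le t_{k+1}}|X_t|\le c_2x_k2^k.\tag{4.9}$$

Fix an integer $m\ge1$ with $c_22^{-m}\le1/8$. Let $k$ be large, and suppose that
$$t\in[t_k,t_{k+1}],\qquad|X_t|\ge x_k2^k/2.\tag{4.10}$$
By (4.9), $|X_{t_{k-m}}|\le x_k2^k/8$.

Apply (4.8) in blocks $k-m,\dots,k$. The terms $\beta\sum y^2$, together with a possible unfinished step, contribute at most
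$$\sum_{j=k-m}^k3\beta_jt_{j+1}+\sqrt{r_k}\le26\gamma x_k2^k+\sqrt{r_k}\le x_k2^k/8.$$
The pauses generated up to time $t$ have total length at most $P_t+r_k$. For the blocks in question, $\delta_j\ge\delta_k$ and $x_j\ge x_k/\sqrt2$, so $\beta_jr_j\ge c\delta_kx_k2^k$. Using (4.9) again, we obtain
$$P_t+r_k\ge c\,\delta_kx_k2^k|X_t|\ge c_3\delta_kX_t^2.$$

Let $W$ now be the process associated with $X$. Under (4.10), $\delta_kt+r_k=o(\delta_kX_t^2)$, because $x_k\to\infty$. Therefore
$$W_t=\tfrac13\bigl([X]_t+2t-2P_t\bigr)\le t-\tfrac{c_3}2\delta(t)X_t^2.\tag{4.11}$$

#### 4.4.3 The upper functions

Put $c_*=\min(1,c_3/4)$ and let $I(\varphi)<\infty$. At large times satisfying (4.10), Lemma 2.2 and (4.11) give
$$X_t^2\le\varphi(t)^2\bigl(t-2c_*\delta(t)X_t^2\bigr).$$
This says that $|X_t|\le\varphi_{2c_*\delta}(t)\sqrt t$. For large $t$,
$$\sqrt t\,\bigl(\varphi_{c_*\delta}(t)-\varphi_{2c_*\delta}(t)\bigr)\ge c_*\delta(t)\sqrt t\to\infty,$$
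which absorbs the bounded difference $M-X$.

At the other times of block $k$, we have $|M_t|\le x_k2^k/2+O(1)$. Monotonicity gives $\varphi(t)e^{-\varphi(t)^2/2}\log t\le I(\varphi)$, so $\varphi^2\ge\ell$ eventually. Hence $\varphi_{c_*\delta}(t)\sqrt t\ge x_k2^k/\sqrt2$, and the required bound holds at these times too.

#### 4.4.4 Verification of Lindeberg's condition

Suppose that $\delta\ell\to0$. For each sign, sum (4.7) up to the last step of the block with $\pi^\pm>0$, if there is one. After that step $\rho^\pm=r$, so
$$\frac1{2r}\sum\pi^\pm\le\sum\log(1+\pi^\pm/r)=\sum\log(1\pm\beta\xi)\le\beta\Bigl|\sum\xi\Bigr|.$$
By (4.9), the pauses of block $k$ have total length $O(\delta_kx_k^24^k)=o(4^k)$. Thus $\langle J\rangle_t=P_t=o(t)$ a.s. Together with (4.4), this proves Lindeberg's condition for $M$. ∎

### 4.5 Proof of Corollary 3.4

The first assertions of (i) and (ii) follow from Lemma 2.2 and from Theorem 3.1 with $\varphi=\sqrt{2\ell}$. The second assertions follow from Theorem 3.2. It remains to prove (iii).

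Suppose that $\delta\ell^2$ is bounded. We work on $\Gamma_\delta$ and write $s=\langle M\rangle_t$.

If $I(\varphi)<\infty$, define $\psi$ for large arguments by $\psi(2s)^2=\min(\varphi(s)^2,3\ell(s))-1$. Then $I(\psi)<\infty$. Since $W_t\le(1+\delta(s))s\le2s$, Lemma 2.2 gives, for large $t$,
$$M_t^2<s\bigl(\varphi(s)^2-1+3\delta(s)\ell(s)\bigr)<s\varphi(s)^2.$$

If $I(\varphi)=\infty$, put $\psi^2=\varphi^2+a$ with $a>14400\sup\delta\ell^2$. Then $I(\psi)=\infty$. At the large times supplied by Theorem 3.1 for $\psi$, Lemma 2.2 forces $\psi_{900\delta}(s)^2\le3\ell(s)$, and hence $\psi(s)^2\le4\ell(s)$. At those times,
$$\psi_{900\delta}(s)^2\ge\psi(s)^2-900\delta(s)\psi(s)^4\ge\varphi(s)^2.$$
This proves the test.

Now suppose that $\delta\ell^2\to\infty$. Replacing $\delta$ by the rate $\min(\delta,\ell^{-3/2})$, we may assume $\delta\le\ell^{-3/2}$. The martingale of Theorem 3.3 then belongs to $\mathcal N(\delta)$.

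Write $v=\ell(t)$. Choose a positive, increasing, unbounded, concave $\mathscr C^1$ function $f$ with $f(v)\le c_*\delta(t)v^2$ for large $t$. For large $t$ define
$$\psi(t)^2=2v+\log v-2\log\bigl(f'(v)+v^{-2}\bigr),\qquad\varphi(t)^2=\psi(t)^2+2f(v).$$
Both functions are nondecreasing, and both squares are equivalent to $2v$. As $dt/t=e^v\,dv$, the integrals $I(\psi)$ and $I(\varphi)$ behave respectively like
$$\int^\infty(f'+v^{-2})\,dv=\infty\qquad\text{and}\qquad\int^\infty(f'+v^{-2})e^{-f}\,dv<\infty.$$
Finally, $\varphi_{c_*\delta}^2=\varphi^2-(4+o(1))c_*\delta v^2\le\psi^2$ for large $t$. Theorem 3.3 gives the conclusion. ∎

### 4.6 Proof of Theorem 3.5

Define $s_n$ by $A_{s_n}=n/\log n$. For $u\in\mathbb Q^d$ and rational $\alpha>0$, apply (2.2) to $u^*V_{s_n}^{-1}M$, with $\lambda=\alpha\sqrt{2\log n}$ and level $\log n+2\log\log n$. By $(\mathcal H1)$, $(\mathcal H2)$ and the Borel–Cantelli lemma,
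$$\limsup_n\ \sup_{t\le s_n}\frac{u^*V_{s_n}^{-1}M_t}{\sqrt{2\log n}}\le\inf_\alpha\Bigl(\frac1{2\alpha}+\frac\alpha2u^*Cu\Bigr)=\sqrt{u^*Cu}\quad\text{a.s.}$$

We have $\|V_t^{-1}V_t'\|=O(a_t)$ and $A_{s_n}-A_{s_{n-1}}\to0$. By Gronwall's lemma, $V_t^{-1}V_{s_n}$ tends to the identity uniformly for $t\in[s_{n-1},s_n]$. On this interval $\log A_t\sim\log n$. So $Z_t/\sqrt{2\log A_t}$ is bounded for large $t$, and its cluster points lie in $\{C^{1/2}z:\|z\|\le1\}$. This proves both upper bounds.

For the lower bound, fix $u\ne0$ and put $N=u^*M$ and $w_t=V_t^*u$. Then
$$\frac d{dt}\|w_t\|^2=a_t\,w_t^*\bigl(U+U^*+o(1)\bigr)w_t,$$
so $\log\|w_t\|^2\asymp A_t$. As $C$ is positive definite, $\langle N\rangle_t\sim w_t^*Cw_t$ and $\ell(\langle N\rangle_t)\sim\log A_t$.

By (3.1), the event $\Gamma_{\kappa/\ell}$ for $N$ has probability one for every $\kappa\in(0,1]$. Corollary 3.4(i) gives $\limsup N_t/h(\langle N\rangle_t)=1$ a.s. We conclude by the Cauchy–Schwarz inequality
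$$Z_t^*C^{-1}Z_t\ge\frac{N_t^2}{w_t^*Cw_t}.\qquad∎$$

## 5 Application: estimation of a drift and a variance

We use the notation of Section 1.2. For observations at integer times, let
$$\tilde\sigma_n^2=\frac1n\sum_{i=1}^n(S_i-S_{i-1})^2-\hat m_n^2.$$

**Proposition 5.1.** *Let $0<\alpha<1$.*

1. *For every martingale $M$ with $\langle M\rangle_t=t$, almost surely on $\{\hat\sigma_t^2-\sigma^2=O(\ell(t)^{-\alpha})\}$,*
$$\limsup_{t\to\infty}\sqrt t\,\ell(t)^{-\alpha/2}(\hat m_t-m)>0.$$
2. *There is $M\in\mathcal N(\ell^{-\alpha})$ such that, almost surely,*
$$\sqrt t\,(\hat m_t-m)=O(\ell(t)^{\alpha/2}),\quad\hat\sigma_t^2-\sigma^2=O(\ell(t)^{-\alpha}),\quad\tilde\sigma_n^2-\sigma^2=O(\ell(n)^{-\alpha}).$$

*Proof.* For the first part, apply Theorem 3.1 with $\varphi=\sqrt{2\ell}$ and the rates $\delta=1\wedge j\ell^{-\alpha}$, $j\ge1$. For these rates, $\varphi_{900\delta}\sim(900\delta)^{-1/2}$.

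For the second, take $M$ from Theorem 3.2(a). Only the last estimate needs proof. By Itô's formula,
$$\sum_{i=1}^n(M_i-M_{i-1})^2-[M]_n=2\int_0^n(M_{s-}-M_{\lceil s\rceil-1})\,dM_s.$$
The right side is a square integrable stochastic integral with second moment $2n$. By Doob's inequality and the Borel–Cantelli lemma, it is $o(n^{2/3})$ a.s. Hence $\tilde\sigma_n^2-\hat\sigma_n^2=o(n^{-1/3})$ a.s. ∎

**Remark.** The same computation gives a counterexample in discrete time. For every $g\to\infty$, there are martingale differences $\xi_i$ with conditional variance $1$ such that, almost surely, $n^{-1}\sum_{i\le n}\xi_i^2\to1$ and $\sum_{i\le n}\xi_i=o(g(n)\sqrt n)$.

## 6 Appendix

### 6.1 Proof of Lemma 2.1

We have $1+u+u^2/3>0$, $q(0)=0$ and
$$q'(u)=\frac{u^3}{9(1+u+u^2/3)}.$$
The denominator is at most $21$ on $[-1,1]$. Both bounds on $q$ follow.

By the formula for the stochastic exponential, the process in the lemma equals $\mathcal E(\lambda M+\lambda^2D/3)$. It is a positive local martingale, hence a supermartingale. The maximal inequality gives (2.2). ∎

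### 6.2 Proof of Lemma 2.2

Let $x=\varphi(b_k)$, and put $\lambda_j=xb_k^{-1/2}e^{-j/x}$ for $0\le j\le\lceil2^{k-1}x\rceil$.

Suppose that $W_t\in[b_k,b_{k+1}]$ and $M_t\ge x\sqrt{W_t}$. Some $j$ satisfies $x-1\le\lambda_j\sqrt{W_t}\le x$, and for this $j$,
$$\lambda_jM_t-\lambda_j^2W_t/2\ge(x^2-1)/2.$$
By (2.2), the probability that such a $t$ exists is at most $c2^kxe^{-x^2/2}$. This is summable by (2.1). The same argument applies to $-M$, which proves the first assertion. For the second, take $\varphi=\sqrt{(2+\varepsilon)\ell}$ and let $\varepsilon\downarrow0$. ∎
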